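\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\begin{document}
\title{Secure unicast with one wiretapped link\\ is undecidable at rate six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that secure unicast with uniform wiretap sets is undecidable at a fixed rate. When links have unit capacity, every node may generate keys, and any one link can be wiretapped, no algorithm decides whether an acyclic network of min-cut six has secrecy capacity six. The same holds for every fixed min-cut $R\ge6$ and every fixed number $z\ge1$ of wiretapped links, under perfect, strong or weak secrecy. We also locate the onset of this difficulty to within an additive constant. Let $w$ be the smallest min-cut to the destination from the source or from a relay with more incoming than outgoing links. In every directed network, with or without cycles, the secrecy capacity reaches a positive rate $R\le w$ if and only if the undirected min-cut is at least $R+z$. The undecidable instances satisfy $R\le w+6$.
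\end{abstract}

\section{Introduction}
In the wiretap network of Cai and Yeung \cite{CY}, a source sends a message over noiseless links and must hide it from an eavesdropper who observes an unknown set of them. Suppose the links have unit capacity and any $z$ of them may be observed. If keys come only from the source, the secrecy capacity is the min-cut minus $z$. Keys generated at other nodes can raise the capacity, and they make it much harder to find. Huang, Ho, Langberg and Kliewer \cite{HHLK}, building on Chan and Grant \cite{CG}, reduced the $K$-unicast problem to secure unicast at rate $K$ with $z=1$. Network coding has since been proved undecidable, for exact solvability by Li \cite{Li} and by K\"uhne and Yashfe \cite{KY}, and in the form of recognizing limits of entropy functions by Yashfe \cite{Ya}. However, the reduction in \cite{HHLK} spends one unit of rate on every session, so it needs rates that grow with the instance. At the other extreme, Jain \cite{Jain} showed that secrecy at rate one is a matter of connectivity. One could therefore hope that every fixed rate has a finite characterization.

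This paper shows that there is no such characterization from rate six on (Theorem~\ref{th1}). Our construction uses key cancellation and replacement as in \cite{HHLK}, and it starts from a sofic group with an undecidable word problem as in \cite{KY,Ya}. It differs from these works in two ways. First, one path of unit capacity enforces arbitrarily many constraints on the keys, provided that they involve disjoint sets of key nodes. Second, we encode an arbitrary group presentation by constraints that fall into only six such families. The converse covers nonlinear codes with vanishing error and weak secrecy. In place of the Desargues-type theorem of \cite{Ya}, it puts independent copies of the keys on a van Kampen diagram. The use of copies in entropy arguments goes back to Zhang and Yeung \cite{ZY}.

We then show that the difficulty comes from relays that merge links and are poorly connected to the destination. Up to the connectivity of the source and of these relays, the secrecy capacity of any directed network is given by an undirected min-cut (Theorem~\ref{th2}). The case of rate one is Jain's criterion for uniform wiretap sets. Other earlier work with keys at non-source nodes gives achievable schemes \cite{CHK}, cut-set bounds that account for backward links \cite{rev}, feedback schemes for particular topologies \cite{MFPD}, and the capacity of acyclic networks with a single key node \cite{CLE}. Our degree condition is the one under which Bang-Jensen, Frank and Jackson \cite{BFJ} pack arborescences. Our code is a vector form of the conservation schemes used at rate one \cite{Jain,Ando}, analyzed with the transfer matrices of Koetter and M\'edard \cite{KM}.

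\section{Model}
A network is a loopless directed multigraph $\mathcal G=(\mathcal V,\mathcal E)$ with a source $S$ and a destination $D$. Each link carries one bit per time step. Nodes with no path to $D$ do not affect the capacity and are discarded. The source holds a uniform message $M$. Every node has private randomness, independent of $M$ and of the randomness of other nodes. A transmitted bit may depend on the sender's randomness, on the bits it received earlier, and, at $S$, on $M$. A code of duration $n$ has rate $H(M)/n$.

The eavesdropper observes the bits $X^n(A)$ on one set $A$ of at most $z$ links. Perfect, strong and weak secrecy require, for all such $A$, that $I(M;X^n(A))$ be $0$, $o(1)$ and $o(n)$, respectively. The secrecy capacity $C_s$ is the supremum of the rates attainable with vanishing error probability and the prescribed secrecy. All our converses assume only weak secrecy, and all our codes have perfect secrecy and zero error. The results therefore hold for each definition.

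For $U\subseteq\mathcal V$, let $d^+(U)$ and $d^-(U)$ count the links leaving and entering $U$, and let $d(U)=d^+(U)+d^-(U)$. The directed and undirected min-cuts are
\[
C=\min_{U:\,S\in U,\ D\notin U}d^+(U),\qquad \lambda=\min_{U:\,S\in U,\ D\notin U}d(U).
\]
A \emph{funnel} is a node $v\notin\{S,D\}$ with $d^-(v)>d^+(v)$. The \emph{width} $w$ is the largest integer such that $S$ and each funnel, taken one at a time, have $w$ link-disjoint directed paths to $D$. Thus $1\le w\le C\le\lambda$, and all three parameters can be computed by maximum flows.

\section{Main Result}
\begin{theorem}\label{th1}
Fix integers $R\ge6$ and $z\ge1$. No algorithm decides, given an acyclic network with $C=R$ and $w\ge R-6$, whether $C_s=R$.
\end{theorem}

We use three facts from group theory.
\begin{enumerate}
\item There is a finitely presented solvable group $\mathsf G_0$ whose word problem is undecidable \cite{Kh}.
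\item Solvable groups are sofic, and so are free products of sofic groups \cite{ES}. Soficity has the following consequence. Given finitely many words in the generators and $\eta>0$, there are permutations of arbitrarily large finite sets, one for each generator, such that each given word equal to $1$ moves at most an $\eta$ fraction of the points, and each other given word fixes at most an $\eta$ fraction.
\item (Van Kampen's lemma, see \cite{MW}.) If a closed walk in a combinatorial $2$-complex is null-homotopic, then there is a finite contractible planar $2$-complex, with a combinatorial map into the given complex, whose outer boundary maps onto the walk.
\end{enumerate}

\subsection{Construction}
Given a word $\xi$ in the generators of $\mathsf G_0$, we build a network in four steps.

\emph{The presentation.} Let $\mathsf G$ be the free product of $\mathsf G_0$ with an infinite cyclic group $\langle\tau\rangle$. The element $a_1=\xi\tau\xi\tau^{-1}$ is trivial if $\xi=1$ and has infinite order otherwise. We compute a presentation
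\[
\mathsf G=\langle a_1,\dots,a_s\mid r_1,\dots,r_m\rangle
\]
in which each relator is a product of generators with strictly increasing indices.

To do so, start from a finite presentation with generators $b_1=a_1,b_2,\dots$. Append generators $\bar b_i$ and relators $b_i\bar b_i$. For each letter of each original relator, in order, append a new generator $c$, with relator $\bar b_ic$ if the letter is $b_i$ and $b_ic$ if it is $b_i^{-1}$. Replace each original relator by the product of its new generators. Finally, include the empty word among the relators.

\emph{The complex.} Let $\Gamma$ be the graph with vertices $p_i^k,q_i^k$, where $1\le i\le s$ and the height $k$ satisfies $0\le k\le3m+5$. The index $i$ is cyclic. Edges have weights in $\mathsf G$, which are inverted when an edge is traversed backwards. The \emph{vertical} edges $p_i^kp_i^{k+1}$ and $q_i^kq_i^{k+1}$ have weight $1$ and form $2s$ vertical lines. The \emph{rungs} at height $k$ are as follows.
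\[
\begin{array}{c|c|c}
k\bmod 3&\text{rungs}&\text{weight}\\\hline
0&p_i^k\to q_i^k&a_i\\
1&p_i^k\to q_i^k&1\\
2&q_i^k\to p_{i+1}^k&1
\end{array}
\]
Every vertex lies on exactly one rung. A \emph{ladder cell} at height $k$ is the $8$-cycle formed by a rung at height $k$, the corresponding rung at height $k+3$, and the six vertical edges between them.

Put $r_{m+1}=a_1$. For $1\le j\le m+1$, \emph{ring} $j$ is the following simple cycle. For $i=1,\dots,s$, it descends from $p_i^{3j+2}$ to height $3j$ if $a_i$ occurs in $r_j$, and to height $3j+1$ otherwise. It then crosses the rung, climbs to $q_i^{3j+2}$, and crosses to $p_{i+1}^{3j+2}$. Its weight is $r_j$. The \emph{cells} are the ladder cells and rings $1,\dots,m$. The last ring is denoted by $\Theta$ and is not a cell.

Let $\mathcal X$ be $\Gamma$ with a disk attached along every cell. Contracting the vertical lines and collapsing the ladder cells turns $\Gamma$ into a cycle $p_1q_1p_2\cdots q_s$ in which each edge $p_iq_i$ is doubled. The fundamental group of this graph is free on $a_1,\dots,a_s$ and the loop $\nu$ formed by the edges of weight $1$. Ring $j$ becomes $r_j\nu$. Since the empty word is a relator, $\pi_1(\mathcal X)\cong\mathsf G$, and $\Theta$ represents $a_1$. Hence
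\begin{equation}\label{null}
\Theta\text{ is null-homotopic in }\mathcal X\text{ if }\xi=1.
\end{equation}

\emph{The chains.} A \emph{chain} is a sequence $(I_1|\cdots|I_k)$ of disjoint sets of vertices and edges of $\Gamma$. Its \emph{support} consists of the listed vertices and the endpoints of the listed edges. We use three kinds.
\begin{itemize}
\item A path from $v_0$ to $v_k$ with edges $e_1,\dots,e_k$ gives the \emph{path chain} $(v_0|e_1|\cdots|e_k|v_k)$.
\item A cell gives the \emph{cell chain} $(e\,|\,\text{its other edges})$. Here $e$ is the lower rung for a ladder cell, and any edge for a ring.
\item The \emph{final chain} is $(v_*\,|\,\text{the edges of }\Theta)$, where $v_*=p_1^{3m+5}$.
\end{itemize}
They are arranged in six classes. Classes 1 to 4 contain the chains of the ladder cells, sorted by height modulo $4$. Class 5 contains the path chains of the vertical lines. Class 6 contains the path chains of the individual rungs at heights $0,1,2$, the chains of rings $1,\dots,m$, and the final chain. \emph{Within each class the supports are pairwise disjoint.}

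\emph{The network.} For each vertex $v$ of $\Gamma$ create a node $B_v$. For each edge $e=uv$ create nodes $e',e''$ and links $B_u\to e'$, $B_v\to e'$ and $e'\to e''$.

For each class, list its chains one after another and create a \emph{relay} for every set $I_j$ in the list. This relay receives one link from $B_v$ for each vertex $v\in I_j$ and one from $e''$ for each edge $e\in I_j$. Join $S$, the relays in order, and $D$ by a directed path, called a \emph{route}. If $R>6$, add $R-6$ further routes $S\to Z\to D$ through one new node $Z$. Also add $R-6$ links to $Z$ from every relay and every node $e'$. These last links serve only to raise the width.

A route link is \emph{exposed} if it joins two relays of the same chain, and \emph{protected} otherwise. Every route link has its own \emph{key node}. This node has $z$ links to each end of a protected link, or $z-1$ links to each end of an exposed link.

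The network is acyclic and has $C=R$. Every funnel is a relay, a node $e'$, or $Z$, so $w\ge R-6$.

\subsection{Proof of Theorem \ref{th1}}
By the undecidability of the word problem in $\mathsf G_0$, it suffices to prove that $C_s=R$ if and only if $\xi\ne1$.

\begin{proof}
``$\Rightarrow$''. Take a sequence of codes whose rates tend to $R$, with vanishing error and leakage $o(n)$. All entropies below are divided by $n$, and $\lesssim,\gtrsim,\approx$ hold up to $o(1)$. Let $Y_v$ be the randomness of $B_v$, and let $Y_e$ be the signal on $e'\to e''$. For $e=uv$, the signal $Y_e$ is a function of $Y_u$, $Y_v$ and the randomness of $e'$, and $H(Y_e)\le1$.

\emph{Step 1: the two sides of a chain share a key.} We claim that for every chain $(I_1|\cdots|I_k)$ and every $1\le j<k$,
\begin{equation}\label{share}
I\big(Y_{I_1\cup\dots\cup I_j};\,Y_{I_{j+1}\cup\dots\cup I_k}\big)\gtrsim1 .
\end{equation}
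Let $y=(y_1,\dots,y_R)$ be the signals on the last links of the routes. Let $\omega$ be the randomness of $D$ and of the key nodes of these links, and let $\Omega$ be all the randomness in the network. Fano's inequality gives $I(M;y|\omega)\approx I(M;y|\Omega)\approx R$. Since each $H(y_c)\le1$,
\begin{equation}\label{tight}
H(y_c|M,\omega)\approx0,\qquad H(y_c|\Omega)\approx1\qquad(1\le c\le R).
\end{equation}

Consider the exposed link between the relays of $I_j$ and $I_{j+1}$, say on route $c$. Let $W$ be its signal, and let $J$ be the $z-1$ signals from its key node to its head. Let $\Lambda$ consist of
\begin{itemize}
\item $\omega$ and the randomness of the later relays on this route and of the key nodes of its later links;
\item $Y_i$ for each vertex or edge $i$ that feeds these relays, and the randomness of $e''$ for each such edge $e$.
\end{itemize}
Then $y_c$ is a function of $(W,J,\Lambda)$, and $(J,\Lambda)$ is a function of $\Omega$. By (\ref{tight}),
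\[
1\ge H(W|J)\ge H(W|J,\Lambda)\ge H(y_c|J,\Lambda)\gtrsim1 .
\]
Therefore $H(W|y_c,J,\Lambda)\approx0$, and (\ref{tight}) gives $H(W|M,J,\Lambda)\approx0$. The pair $(W,J)$ occupies $z$ links, so secrecy gives $H(W|M,J)\approx H(W|J)\approx1$. Hence $I(W;\Lambda|M,J)\gtrsim1$.

Define $\Upsilon$ like $\Lambda$ for the earlier part of the route. In place of $\omega$, include the randomness of $S$, of the key nodes adjacent to $S$, and of the key node of the exposed link. Then $(W,J)$ is a function of $(M,\Upsilon)$, and $M$ is independent of $(\Upsilon,\Lambda)$. So
\[
1\lesssim I(W,J;\Lambda|M)\le I(\Upsilon;\Lambda).
\]
The chains on this route have disjoint supports. Thus, apart from the variables $Y_i$ of the present chain, $\Upsilon$ and $\Lambda$ depend on disjoint sets of private random variables, none of which affects those $Y_i$. It follows that $I(\Upsilon;\Lambda)$ equals the left side of (\ref{share}).

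\emph{Step 2: every edge is live.} Call an edge $e$ \emph{live} if $H(Y_e|Y_v)\gtrsim1$ for each of its endpoints $v$. Suppose live edges $f_1,\dots,f_k$ are grown from a vertex set $U$, in the sense that each joins a vertex already reached to a new vertex. Given the variables of the vertices reached before $f_i$ and of the edges between them, the law of $Y_{f_i}$ depends only on the variable at its old endpoint. The chain rule gives
\begin{equation}\label{grow}
H\big(Y_{f_1},\dots,Y_{f_k}\,\big|\,Y_U,\ (Y_e)_{e\subseteq U}\big)\gtrsim k .
\end{equation}

Consider a path chain with vertices $v_0,\dots,v_k$, and split it just after $e_i$. Let $P$ be the randomness of $B_{v_0},\dots,B_{v_{i-1}}$ and $e_1',\dots,e_{i-1}'$. The left part of the chain is a function of $(P,Y_{e_i})$, and $P$ is independent of the right part. By (\ref{share}),
\[
1\lesssim H(Y_{e_i}|P)\le H(Y_{e_i}|Y_{v_{i-1}}).
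\]
Splitting just before $e_i$ treats the other endpoint. So all vertical edges, and all rungs at heights $0,1,2$, are live.

For a cell chain, (\ref{share}) gives
\begin{equation}\label{cell}
H(Y_e\,|\,\text{the variables of the other edges of the cell})\approx0 .
\end{equation}
Take a ladder cell whose lower rung is live. Let $f$ be its upper rung and $v$ an endpoint of $f$. The other seven edges can be grown from $v$, so their entropy given $Y_v$ is $\gtrsim7$. By (\ref{cell}) it is also $\lesssim6+H(Y_f|Y_v)$. Thus $f$ is live. By induction on the height, every edge is live.

We draw two consequences. The $k$ edges of a cell have joint entropy $\lesssim k-1$ by (\ref{cell}), while any $k-1$ of them have entropy $\gtrsim k-1$ by (\ref{grow}). Hence (\ref{cell}) holds for \emph{every} edge $e$ of every cell. Next, let $Y_\Theta$ be the edge variables of $\Theta$, and let $|\Theta|$ be its length. The final chain and (\ref{grow}) give
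\begin{equation}\label{theta}
H(Y_\Theta)=I(Y_\Theta;Y_{v_*})+H(Y_\Theta|Y_{v_*})\gtrsim1+(|\Theta|-1)=|\Theta| .
\end{equation}

\emph{Step 3: $\xi\ne1$.} Suppose $\xi=1$. By (\ref{null}) and van Kampen's lemma, there is a contractible planar complex $\Delta\to\mathcal X$ whose outer boundary maps onto $\Theta$. It does not depend on the code. Let it have $N_0$ vertices, $N_1$ edges and $N_2$ faces, so that $N_0-N_1+N_2=1$.

Give each vertex of $\Delta$ an independent copy of $Y_v$, where $v$ is its image. Give each edge an independent copy of the randomness of $e'$, where $e$ is its image, and compute its signal with the function that defines $Y_e$. Every edge of $\Delta$ is live, so (\ref{grow}) holds in $\Delta$. The cells and $\Theta$ are simple cycles, so the map is injective on each face boundary and on the outer boundary. The signals on these cycles therefore have their original joint laws, and (\ref{cell}) and (\ref{theta}) hold for them.

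Let $h$ be the joint entropy of all edge signals in $\Delta$. Start from the outer boundary and grow edges to all remaining vertices. By (\ref{theta}) and (\ref{grow}),
\[
h\gtrsim|\Theta|+(N_0-|\Theta|)=N_0 .
\]
On the other hand, as long as a face remains, planarity provides an edge that lies on exactly one remaining face. Remove this edge and this face. By (\ref{cell}) the entropy of the remaining edge signals drops by $o(1)$. After $N_2$ steps we obtain
\[
h\lesssim N_1-N_2=N_0-1,
\]
a contradiction.

``$\Leftarrow$''. Suppose $\xi\ne1$, so that $a_1$ has infinite order. The cut-set bound gives $C_s\le R$. Let $1/\epsilon\ge3$ be an integer. Apply soficity with $\eta=\epsilon^2$ to the relators and to $a_1,a_1^2,\dots,a_1^{1/\epsilon}$. This gives $N\times N$ permutation matrices $P_1,\dots,P_s$ over $\mathbb F_2$. At most $\epsilon N$ points lie on cycles of $P_1$ of length at most $1/\epsilon$, and there are at most $\epsilon N$ longer cycles. Thus $I+P_1$ has rank at least $\ell=\lfloor(1-2\epsilon)N\rfloor$.

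Each $B_v$ draws a uniform $x_v\in\mathbb F_2^N$ and sends it on its links. For an edge $e$ from $u$ to $v$, the nodes $e'$ and $e''$ send $Y_e=x_u+P_ex_v$. Here $P_e=P_i$ if the weight of $e$ is $a_i$, and $P_e=I$ if it is $1$. The links added to raise the width are idle.

Along a walk $v_0,e_1,v_1,\dots,e_k,v_k$, put $Q_0=I$ and $Q_i=Q_{i-1}P_{e_i}^{\pm1}$, with the sign given by the direction of traversal. Then
\[
\zeta_i=Q_{i-1}x_{v_{i-1}}+Q_ix_{v_i}
\]
is a function of $Y_{e_i}$, and sums of consecutive $\zeta_i$ telescope. We assign an $\ell$-bit term to every relay.
\begin{itemize}
\item In a path chain, use $x_{v_0},\zeta_1,\dots,\zeta_k,Q_kx_{v_k}$, restricted to the first $\ell$ coordinates.
\item In a cell chain, walk around the cell starting with its distinguished edge. Use $\zeta_1$ and $\zeta_2+\dots+\zeta_k$, whose sum is $(I+Q_k)x_{v_0}$. The permutation $Q_k$ moves at most $\epsilon^2N$ points. Restrict to $\ell$ of its fixed points.
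\item In the final chain, both relays can compute $(I+P_1)x_{v_*}$. Restrict to $\ell$ linearly independent coordinates.
\end{itemize}
In each chain the terms sum to zero, and every proper initial sum is uniform.

The source sends $\ell$ message bits along each route, and each relay adds its term. In addition, every key node draws one independent uniform $\ell$-bit key for each pair of its links and sends it to both ends of its route link. The tail adds these keys and the head removes them. The destination recovers the message without error.

Consider any $z$ tapped links. Links outside the routes carry only functions of keys. A tapped route link with an unobserved key from its key node is uniform and independent of $M$ and of the other observations. Observing a route link together with all the keys from its key node is possible only for an exposed link, and uses all $z$ taps. In that case the message is still masked by a uniform initial sum that is independent of those keys. So secrecy is perfect. Pipelining independent blocks gives rates approaching $R\ell/N$. Letting $N\to\infty$ and $\epsilon\to0$ yields $C_s=R$.
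\end{proof}

\section{Rates up to the Width}
The networks of Theorem~\ref{th1} have $R\le w+6$. For rates at most $w$, a single cut decides the problem.

\begin{theorem}\label{th2}
For every directed network, with or without cycles, and every $z\le\lambda$,
\[
\min\{w,\lambda-z\}\le C_s\le\min\{C,\lambda-z\}.
\]
In particular, for $0<R\le w$ we have $C_s\ge R$ if and only if $\lambda\ge R+z$. If every funnel has $C$ link-disjoint paths to $D$, then $C_s=\min\{C,\lambda-z\}$.
\end{theorem}

The upper bound is standard. The term $C$ is the cut-set bound. For the other term, take a cut of $\lambda$ links. Given all bits that cross it in either direction, the private inputs of its two sides remain independent. Fano's inequality then shows that $M$ has entropy $o(n)$ given these bits. Wiretapping $z$ of the links gives $H(M)\le(\lambda-z)n+o(n)$. The same argument gives $C_s=0$ when $z>\lambda$.

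For the lower bound, put $R=\min\{w,\lambda-z\}$, which we may assume positive, and $L=R+z$. We first prune the network, then reduce the problem to finding a suitable labeling of the links, and finally construct the labeling.

\subsection{Pruning}
Delete links until $\mathcal G$ is minimal subject to having width at least $R$ and undirected min-cut at least $L$. Let $\mathcal T$ consist of $S$ and the funnels of this network. Nodes outside $\mathcal T\cup\{D\}$ are \emph{ordinary}. With $\mathcal T$ fixed, call a subgraph \emph{good} if
\begin{itemize}
\item $d^+(v)\ge d^-(v)$ at every ordinary node, and
\item $d^+(X)\ge R$ for every set $X$ that meets $\mathcal T$ and avoids $D$.
\end{itemize}
Such an $X$ is \emph{tight} if $d^+(X)=R$. The network $\mathcal G$ is good, and every good subgraph has width at least $R$.

\begin{lemma}\label{spare}
In a good subgraph, an ordinary node $v$ with $d^+(v)>d^-(v)$ has an outgoing link that leaves no tight set. Deleting this link leaves a good subgraph.
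\end{lemma}
\begin{proof}
Let $X_1,X_2$ be tight sets containing $v$, and let $X_0=X_1\cap X_2$. Counting links gives
\[
2R=d^+(X_1)+d^+(X_2)\ge d^+(X_1\setminus X_2)+d^+(X_2\setminus X_1)+d^+(X_0)-d^-(X_0).
\]
If $X_0$ avoided $\mathcal T$, both differences would meet $\mathcal T$ and we would have $d^+(X_0)>d^-(X_0)$, a contradiction. So $X_0$ meets $\mathcal T$, and it is tight by submodularity of $d^+$.

Hence, if $v$ lies in any tight set, it lies in a smallest one, $X$. If all outgoing links of $v$ left $X$, then $d^+(X\setminus\{v\})\le R-d^+(v)+d^-(v)<R$, which is impossible. So some outgoing link of $v$ ends in $X$, and this link leaves no tight set. The last assertion follows.
\end{proof}

\begin{lemma}\label{thick}
In $\mathcal G$, every set $U\subseteq\mathcal V\setminus\{S,D\}$ containing a funnel has $d(U)\ge2R$.
\end{lemma}
\begin{proof}
Choose such a set with $d(U)$ minimum and, subject to this, with $|U|$ minimum. We claim that no set $X$ that separates $S$ from $D$ and has $d(X)=L$ can split $U$. Otherwise, after complementing $X$ if necessary, the proper subset $U\cap X$ contains a funnel, so $d(U\cap X)>d(U)$. Submodularity gives $d(U\cup X)<L$, although $U\cup X$ separates $S$ from $D$. This proves the claim. Deleting one link inside $U$ therefore keeps the undirected min-cut at least $L$.

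Now apply Lemma~\ref{spare} repeatedly, as long as some ordinary node of $U$ has $d^+>d^-$. Each selected link leaves $U$. Indeed, consider the first selected link with both ends in $U$. Its tail has $d^+>d^-$ in $\mathcal G$ as well. It leaves no tight set of $\mathcal G$, because tight sets remain tight in good subgraphs. It could thus be deleted from $\mathcal G$, contrary to minimality.

When the process stops, every node of $U$ has $d^-\ge d^+$, and at least $R$ links still leave $U$. So at least $R$ links enter $U$, and $d(U)\ge2R$ in $\mathcal G$.
\end{proof}

Starting again from $\mathcal G$, apply Lemma~\ref{spare} until all ordinary nodes are balanced. Then restore directed cycles of deleted links until none remain. The result is a good subgraph $\mathcal G_0$ that is balanced at ordinary nodes. The deleted links form an acyclic graph. Their tails are ordinary, and at least as many of them leave each ordinary node as enter it. They therefore decompose into directed paths, which we call \emph{spare paths}. Each ends in $\mathcal T\cup\{D\}$, and all its other nodes are ordinary.

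Finally, replace every link by two copies and double $R,z,L$, keeping the same names. A secure code for the doubled network gives one of half the rate for the original, by spending two time steps on each step.

\subsection{From labels to codes}
Let $\mathbb K=\mathbb F_2((t))$ be the field of Laurent series and $\mathcal O=\mathbb F_2[[t]]$ its ring of power series. A \emph{labeling} assigns a column vector $g_e\in\mathbb K^R$ to each link. We write $g_{\In(v)}$ and $g_{\Out(v)}$ for the matrices of labels entering and leaving $v$. A \emph{flow of value} $\mu\in\mathbb K^R$ is a vector $x\in\mathbb K^{\mathcal E}$ satisfying
\[
\sum_{e\text{ incident with }v}g_ex_e=\begin{cases}\mu,&v=S,\\0,&v\notin\{S,D\}.\end{cases}
\]
This definition ignores the directions of the links. Since the characteristic is two, the sum at $D$ also equals $\mu$.

A labeling is \emph{robust} if, for every $\mu$ and every set $A$ of at most $z$ links, some flow of value $\mu$ vanishes on $A$. It is \emph{causal} if $g_{\Out(S)}$ has rank $R$ and, for each $v\ne D$,
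\[
g_{\In(v)}=g_{\Out(v)}F_v\quad\text{for a matrix $F_v$ with entries in }t\mathcal O.
\]

\begin{lemma}\label{code}
If a robust causal labeling exists, then $C_s\ge R$.
\end{lemma}
\begin{proof}
Multiply all labels by one power of $t$ so that they lie in $\mathcal O^R$. For large $a$ there is a matrix $B$ over $\mathcal O$ with $g_{\Out(S)}B=t^aI$. Enlarging $a$, we may also assume that for each wiretap set $A$, each value in $t^a\mathcal O^R$ is attained by a flow in $\mathcal O^{\mathcal E}$ that vanishes on $A$.

The coefficient of $t^i$ in a signal is its bit at time $i$. The message $\mu$ consists of $R$ polynomials of degree less than $n-a$. Each $v\ne D$ draws $k_v$ uniformly from the compact group $\{k\in\mathcal O^{\Out(v)}:g_{\Out(v)}k=0\}$ and sends
\[
x_{\Out(v)}=F_vx_{\In(v)}+k_v ,
\]
with $B\mu$ added when $v=S$. The destination sends independent uniform bits, which form $k_D$. This rule uses only earlier inputs, because $F_v$ is divisible by $t$. It produces a flow of value $t^a\mu$. After $n$ steps, $D$ knows $t^a\mu$ modulo $t^n$ and recovers $\mu$.

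Given $A$ and another message $\mu'$, take a flow $y\in\mathcal O^{\mathcal E}$ of value $t^a(\mu+\mu')$ with $y_A=0$. Translate each $k_v$ by $y_{\Out(v)}+F_vy_{\In(v)}$, with $B(\mu+\mu')$ added at $S$ and with $F_D=0$. The flow equations show that these translations lie in the respective key groups, so they preserve the law of the keys. With message $\mu'$, the translated keys produce the signals $x+y$, which agree with $x$ on $A$. Hence secrecy is perfect.
\end{proof}

\subsection{Constructing the labeling}
We obtain robustness from one reorientation of the links and causality from another. Both are balanced at ordinary nodes.

To define $\hat{\mathcal G}$, take $L/2$ link-disjoint undirected paths from $S$ to $D$ in the network before doubling. Orient both copies of each of their links along the path. Orient the two copies of every other link in opposite directions. Then $S$ has $L$ link-disjoint paths to $D$. Exactly $d(U)/2$ links leave any set $U$ avoiding $S$ and $D$. By Lemma~\ref{thick}, every node of $\mathcal T$ has $R$ link-disjoint paths to $D$ in $\hat{\mathcal G}$.

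To define $\tilde{\mathcal G}$, start from $\mathcal G$ and reverse the second copy of each spare path.

\emph{Generic} will mean outside the zero set of a nonzero polynomial. In any orientation, suppose we choose labels for the links entering $D$ and a matrix $T_v$ at each $v\ne D$. Assemble these matrices into an $\mathcal E\times\mathcal E$ matrix $T$. If $I-T$ is invertible, then the equations
\begin{equation}\label{transfer}
g_{\In(v)}=g_{\Out(v)}T_v
\end{equation}
determine all labels. We use two observations.
\begin{itemize}
\item[(O1)] If $v$ has $k$ link-disjoint paths to $D$ and the labels have length $k$, then $g_{\Out(v)}$ generically has rank $k$. A witness is obtained by routing unit vectors along the paths \cite{KM}.
\item[(O2)] Suppose (\ref{transfer}) holds at $v$ and $g_{\Out(v)}$ has full row rank. When the labels are varied, (\ref{transfer}) can be maintained with $T_v$ a rational function of the labels, equal to the given matrix at the given labeling. To see this, adjust the rows of $T_v$ that belong to a basis of outgoing labels.
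\end{itemize}

\begin{proof}[Proof of the lower bound in Theorem \ref{th2}]
\emph{Step 1: generic solutions of (\ref{transfer}) in $\hat{\mathcal G}$ are robust.} For $\sigma$ supported on $\Out(S)$, the vector $x=(I-T)^{-1}\sigma$ is a flow of value $g_{\Out(S)}\sigma$. Let $\Phi_A$ be the map $\sigma\mapsto x_A$, and let $\rho_A$ be its generic, and hence largest, rank. The labeling is robust provided that, for every wiretap set $A$, the map
\[
\sigma\mapsto(\Phi_A\sigma,\ g_{\Out(S)}\sigma)
\]
has rank at least $\rho_A+R$. This is the nonvanishing of a minor, so one witness suffices.

Take generic $T$ and generic labels of length $L$ on the links entering $D$, and call the resulting labels $\gamma_e$. By (O1), $\gamma_{\Out(S)}$ has rank $L$. The kernel of $\Phi_A$ has codimension at most $z$, so its image under $\gamma_{\Out(S)}$ has dimension at least $L-z=R$. A generic linear map $\pi:\mathbb K^L\to\mathbb K^R$ sends each of these finitely many images onto $\mathbb K^R$. Then $g=\pi\gamma$ is a witness.

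\emph{Step 2: change of parameters.} For either orientation, define its \emph{reduced parameters} to be the matrices $T_v$ at ordinary nodes and the labels of the links entering $\mathcal T\cup\{D\}$. Generically they determine a labeling through the equations (\ref{transfer}) at ordinary nodes alone.

Generic reduced parameters of $\hat{\mathcal G}$ give a robust labeling. Indeed, start at a generic point of Step 1. By (O1), the outgoing labels at each node of $\mathcal T$ have rank $R$. By (O2), the matrices at these nodes can be chosen as rational functions of the reduced parameters so that (\ref{transfer}) continues to hold. The determinant of $I-T$ and the minors of Step 1 then become rational functions of the reduced parameters that are nonzero at the starting point.

At an ordinary node $v$, equation (\ref{transfer}) says that each row of the matrix of incident labels lies in a certain subspace of dimension $d(v)/2$. A generic subspace of this dimension is the graph of a linear map over any prescribed half of the coordinates. So the matrices $T_v$ for $\hat{\mathcal G}$ and $\tilde{\mathcal G}$ correspond birationally. For generic subspaces both systems are uniquely solvable, and the two sets of free labels are linear coordinates on the same solution space. Thus the two sets of reduced parameters correspond birationally, with the same labeling. It follows that generic reduced parameters of $\tilde{\mathcal G}$ also give a robust labeling.

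\emph{Step 3: an open set of causal labelings.} Apply (O1) to the doubled $\mathcal G_0$. Since $t\mathcal O$ is infinite, we can solve (\ref{transfer}) there with matrices $F_v^0$ over $t\mathcal O$ so that the outgoing labels at every node of $\mathcal T$ have rank $R$. Give both copies of every spare path zero labels. At an ordinary node $v$, impose the following equations:
\begin{itemize}
\item the equations given by $F_v^0$ on the links of $\mathcal G_0$;
\item $g_e=t\,g_f$ whenever a copy of a spare path enters $v$ by $e$ and leaves by $f$;
\item equality of the labels on the two copies of the first link of each spare path starting at $v$.
\end{itemize}
These equations express the labels entering $v$ in $\tilde{\mathcal G}$ in terms of those leaving it. Together with the chosen labels, they specify reduced parameters $\theta_0$ for $\tilde{\mathcal G}$. The corresponding system is uniquely solvable. On $\mathcal G_0$ its matrix is the identity modulo $t$. On a doubled spare path, the labels are determined one after another from the first copy of the last link.

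The labeling at $\theta_0$ is causal for $\mathcal G$, and we claim that this persists for all parameters $t$-adically close to $\theta_0$. At an ordinary node, consider the equations for the second copies of the spare paths passing through it. They can still be solved for the links by which these copies enter the node in $\mathcal G$, since the relevant square block is $t^{-1}I$ at $\theta_0$. Substituting in the other equations expresses all labels entering the node in $\mathcal G$ in terms of those leaving it. At a node of $\mathcal T$, use (O2), starting from $F_v^0$ extended by zeros. In both cases we obtain a matrix $F_v$ that is rational in the parameters, is defined at $\theta_0$, and has entries in $t\mathcal O$ there. The set $t\mathcal O$ is open, and so is the rank condition at $S$. This proves the claim.

A nonzero polynomial cannot vanish on a $t$-adic ball, since a ball is a product of infinite sets. Hence some parameters near $\theta_0$ are generic in the sense of Step 2. Their labeling is robust and causal, and Lemma~\ref{code} completes the proof.
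\end{proof}

The condition $R\le w$ in Theorem~\ref{th2} cannot be relaxed even by one. For $w,z\ge1$, take one link $S\to D$, $w$ links $S\to u$ and $w$ links $u\to D$. Add a node $K_1$ with $z$ links to each of $S$ and $u$, and a node $K_2$ with $z$ links to each of $u$ and $D$. The width is $w$, and $C=\lambda-z=w+1$. The signal on $S\to D$ carries $o(n)$ information about $M$. This remains true given the randomness of $K_2$ and $D$, which is independent of that signal and $M$ jointly. Only the $w$ links from $u$ can add to this information, so $C_s\le w$.

Whether $C_s\ge R$ can thus be decided by a maximum flow computation when $R\le w$, which includes $R=1$ in every network. It is undecidable for each fixed integer $R\ge6$. We do not know whether it is decidable for $R=2,3,4,5$.

\end{document}
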